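# The order of the minimax bias of three-step estimators in partially linear errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators for partially linear errors-in-variables models with spherical errors can be built in three steps. Each variable is centred with a univariate robust smoother, a robust orthogonal regression is fitted to the residuals, and the nonparametric component is then recovered. The smallest maximum asymptotic bias of this scheme is determined up to constants, allowing any univariate smoothers that are Fisher-consistent under symmetry and any functional of the residual distribution. For $p\ge2$ conditionally symmetric covariates, under nondegeneracy and scale conditions that involve no moments, the angular bias under $\varepsilon$-contamination has order

$$\min\Big\{1,\ \varepsilon\sqrt{D/\min(p,\log D)}+\varepsilon^2D\Big\}.$$

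Here $D\ge p$ bounds the total squared spread of the variables, relative to the weakest direction of the signal. Unrestricted functionals reach the order $\varepsilon$ over the same class. In a normal example with two highly correlated covariates, 10% of outliers force every three-step functional to miss one of two regression planes by at least $45^\circ$, however small the measurement errors are.

*Keywords:* Breakdown point; Characteristic function; Maximum bias; Orthogonal regression; Robust smoothing

## 1. Introduction

A common way to fit a semiparametric model is to remove the nonparametric component by smoothing and to treat what is left as a parametric problem. The approach has an obvious robust version, since resistant methods exist for both tasks. We study how much robustness this combination can deliver in the partially linear errors-in-variables (EV) model

$$y=\boldsymbol\beta^{\mathrm T}\mathbf x+g(t)+e_0,\qquad \mathbf v=\mathbf x+\mathbf e_x. \tag{1}$$

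Here $\mathbf x\in\mathbb R^p$ is latent, $(y,\mathbf v,t)$ is observed, and $\mathbf e=(e_0,\mathbf e_x^{\mathrm T})^{\mathrm T}$ is spherically symmetric and independent of $(\mathbf x,t)$.

Extending Bianco and Boente (2004), Bianco and Spano (2017) centre $y$ and each component of $\mathbf v$ with a local median or a local $M$-estimator. To the residuals they apply a robust orthogonal regression, such as those of Zamar (1989) or Fekri and Ruiz-Gazen (2004). They prove consistency and compute an empirical influence function, and they anticipate that the combined procedure inherits the robustness of its parts. Their consistency theorem leaves the regression functional largely free, so one may ask what the best choice can achieve.

Among the related results, Zamar (1992) finds the most bias-robust orthogonal $M$-estimator in the linear EV model, where no smoothing is needed. He and Simpson (1993) give general lower bounds for contamination bias and show that locally linear estimators pay a price for dimension. The coordinatewise median is known to have bias of order $\varepsilon\sqrt p$; see Chen et al. (2018). In panel data, centring by medians (Bramati and Croux, 2007) is known to lose equivariance (Aquaro and Čížek, 2013). The closest work appears to be that of Čížek and Čížková (2026), on partially linear models without measurement error. They show that local breakdown of the first stage can increase the proportion of bad residuals, and they study the breakdown points of particular estimating equations. These results do not determine whether a well-designed regression step could undo the errors of the smoothers. It could, for instance, remove any bias that is constant in $t$.

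We show that, for $p\ge 2$, no regression step based on the residuals alone can undo them. Outliers can move the smoothers by amounts that vary with $t$. In the pooled residuals these displacements act as an additional measurement error, which need not be spherical. The assumption that identifies $\boldsymbol\beta$ is thereby lost, and different models yield exactly the same residual distribution.

Under the symmetry, nondegeneracy and scale conditions of Section 3, we obtain a lower bound for the whole three-step family and a member of the family that attains it up to a constant. The best member tolerates a fraction of outliers of order $D^{-1/2}$, where $D$ grows with both dimension and collinearity. A functional outside the family tolerates a fraction that depends on neither.

The principle of making contaminated models coincide goes back to Huber (1964). We also borrow two devices from the estimation of null distributions. One is to evaluate a characteristic function at a slowly growing frequency, and the other is to match characteristic functions on an interval to obtain lower bounds (Jin and Cai, 2007; Cai and Jin, 2010; Kotekal and Gao, 2024). The role of noise with compactly supported characteristic function in such problems is noted by Diakonikolas et al. (2026).

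The paper is organized as follows. Section 2 defines the functionals, and Section 3 gives the bounds on their maximum bias. Section 4 shows that the loss need not be visible along a fixed contamination. An explicit example is discussed in Section 5. All proofs are in Appendix A.

## 2. Estimators

Let $d=p+1$ and $\mathbf z=(y,\mathbf v^{\mathrm T})^{\mathrm T}=(z_0,\dots,z_p)^{\mathrm T}$. Centring $\mathbf x$ conditionally on $t$, we write (1) as

$$\mathbf z=\boldsymbol\nu(t)+\mathbf w+\mathbf e,\qquad \mathbf a^{\mathrm T}\mathbf w=0,\qquad \mathbf a=\frac{(1,-\boldsymbol\beta^{\mathrm T})^{\mathrm T}}{\sqrt{1+\|\boldsymbol\beta\|^2}}. \tag{2}$$

As is usual in orthogonal regression, a fit is described by its unit normal $\mathbf c$. Its error is the sine of the angle between the two hyperplanes,

$$\Delta(\mathbf a,\mathbf c)=\{1-(\mathbf a^{\mathrm T}\mathbf c)^2\}^{1/2}.$$

Since we deal with asymptotic bias, estimators are identified with functionals of the distribution $G$ of $(\mathbf z,t)$.

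### 2.1. Three-step approach

Let $T_0,\dots,T_p$ be measurable univariate location functionals. We only require that they return the centre of every symmetric distribution with a positive density. Let $V$ be any map from distributions on $\mathbb R^d$ to unit vectors.

- **Step 1**: Apply $T_j$ to the conditional distribution of $z_j$ given $t$ under $G$, for $0\le j\le p$. Call the resulting vector $\boldsymbol\nu_G(t)$.
- **Step 2**: Let $R(G)$ be the distribution of $\mathbf z-\boldsymbol\nu_G(t)$ under $G$, and put $U(G)=V(R(G))$.
- **Step 3**: Recover $g$ from $\boldsymbol\nu_G$ and the slope determined by $U(G)$.

We call any such $U$ a *three-step functional*. Step 3 does not affect the slope and plays no further role. The family contains the proposals of Bianco and Spano (2017). No continuity or equivariance is imposed on $V$, which may also depend on the contamination level and on the class of models.

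### 2.2. Proposal

On a sphere of frequencies, the characteristic function of $\mathbf e$ is constant. If that constant is positive and $\mathbf w$ is symmetric, the characteristic function of $\mathbf w+\mathbf e$ is largest in the direction $\mathbf a$ and is symmetric about it. We look for a direction with both properties.

Fix a constant $K\ge6$. For a unit vector $\mathbf c$, let $J_{\mathbf c}\mathbf u=2(\mathbf c^{\mathrm T}\mathbf u)\mathbf c-\mathbf u$. Given $S\ge1/K$ and a continuous real function $\Phi$ on the unit sphere, define

$$L_\Phi(\mathbf c)=\max\Big\{\frac{\max_{\mathbf u}\Phi(\mathbf u)-\Phi(\mathbf c)}{S},\ \max_{\angle(\mathbf u,\mathbf c)\le 1/(KS)}|\Phi(\mathbf u)-\Phi(J_{\mathbf c}\mathbf u)|\Big\}. \tag{3}$$

This function is continuous, so it has a minimizer. Ties may be broken in any fixed way. Multiplying $\Phi$ by a positive number does not change the minimizers.

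The three-step functional $U_S$ uses medians in Step 1 and minimizes (3) with

$$\Phi(\mathbf u)=\int\cos(S\mathbf u^{\mathrm T}\mathbf r)\,R(G)(d\mathbf r).$$

As a benchmark, we also consider a functional $U^*$ that performs no centring. It minimizes (3) with $S=1/K$ and

$$\Phi^*(\mathbf u)=E_G\big|E_G\{\exp(i\mathbf u^{\mathrm T}\mathbf z/K)\mid t\}\big|.$$

A sample version of $U^*$ is given in Remark A.1. Both functionals serve to establish attainable rates, and we make no claim about their efficiency or computational cost.

## 3. Maximum bias

For $p\ge2$ and $D\ge p$, let $\mathcal P(p,D)$ be the class of models (2) that satisfy the following conditions.

**A1.** The vector $\mathbf e$ is spherical and independent of $(\mathbf w,t)$, and $P(\|\mathbf e\|\le K\sqrt d)\ge3/4$.

**A2.** Given $t$, the vectors $\mathbf w$ and $-\mathbf w$ have the same distribution. The function $\varphi_t(\boldsymbol\xi)=E\{\cos(\boldsymbol\xi^{\mathrm T}\mathbf w)\mid t\}$ satisfies

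$$E|\varphi_t(\boldsymbol\xi)|\le1-\min(\|\boldsymbol\xi\|^2,1)/K\qquad\text{for all }\boldsymbol\xi\perp\mathbf a.$$

**A3.** There are $s_0,\dots,s_p>0$ with $\sum_js_j^2\le KD$ such that, almost surely,

$$P\{z_j-\nu_j(t)\le rs_j\mid t\}\ge 1/2+r/K,\qquad 0<r\le1,\quad 0\le j\le p.$$

Condition **A2** fixes the units, by requiring the signal to have spread at least of order one in every direction of the hyperplane. In these units, **A1** says that the scale of the errors is at most of order one. Condition **A3** makes the conditional medians well determined, with $s_j$ acting as the scale of $z_j$. No moments are assumed, and $\boldsymbol\nu$ need only be measurable.

For normal covariates with conditional covariance $\boldsymbol\Gamma$ and bounded $\boldsymbol\beta$, one should think of $D$ as $\operatorname{tr}(\boldsymbol\Gamma)/\lambda_{\min}(\boldsymbol\Gamma)$. It is of order $p$ for a well-conditioned design, and it can be arbitrarily large when $p=2$.

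The maximum bias of a functional $U$ is

$$B(U,\varepsilon)=\sup_{P\in\mathcal P(p,D)}\ \sup_Q\ \Delta\big(\mathbf a,\,U((1-\varepsilon)P+\varepsilon Q)\big),$$

where $Q$ ranges over all distributions of $(\mathbf z,t)$. From now on, $c$, $C$ and $C_i$ denote positive constants that depend at most on $K$. For a signed measure, $\|\cdot\|$ is the total variation norm.

We call $G$ *regular* if two conditions hold. First, $t$ has a bounded, continuous and positive density. Second, the conditional distributions of each $z_j$ are symmetric about some point, are continuous in $t$ in total variation, and have positive and uniformly bounded densities.

Two lemmas underlie the results. The first gives an amount of contamination that suffices to move the smoothers along prescribed curves while hiding which model was used.

**Lemma 3.1.** *Let $H$ be a centrally symmetric distribution on $\mathbb R^d$. For $1\le k\le m$, suppose that under $P_k$ the variable $t\sim N(0,1)$ is independent of $\mathbf z\sim N(\mathbf 0,\boldsymbol\Sigma_k)\ast H$, with $\boldsymbol\Sigma_k$ positive definite. Let $\boldsymbol\delta_k:\mathbb R\to\mathbb R^d$ be continuous and odd, let $A_k$ be the distribution of $\mathbf z-\boldsymbol\delta_k(t)$ under $P_k$, and put*

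$$\rho_k=\sqrt{2/\pi}\ E\max_j\frac{|\delta_{kj}(t)|}{\sqrt{(\boldsymbol\Sigma_k)_{jj}}}.$$

*If $0<\varepsilon<1$ and*

$$\sum_{k=1}^m\rho_k+\frac12\sum_{k=2}^m\|A_k-A_1\|\le\frac{\varepsilon}{1-\varepsilon}, \tag{4}$$

*then there are regular distributions $G_k=(1-\varepsilon)P_k+\varepsilon Q_k$ such that, for every choice of Step 1, $\boldsymbol\nu_{G_k}=\boldsymbol\delta_k$ and $R(G_1)=\dots=R(G_m)$.*

The second lemma shows that the minimizer of (3) responds linearly to perturbations, without any differentiability. Let $\Pi=\mathbf I-\mathbf a\mathbf a^{\mathrm T}$ and $c_0=1/(200K^3)$.

**Lemma 3.2.** *Let $F$ be a function on $\mathbf a^\perp$ with $F(\mathbf 0)=1$ and $F(\boldsymbol\xi)\le1-\min(\|\boldsymbol\xi\|^2,1)/K$. Let $S\ge1/K$ and $\eta>0$. Suppose that $\Psi$ is continuous on the unit sphere and that*

(i) *$|\Psi(\mathbf u)-F(S\Pi\mathbf u)|\le\eta S$ for all $\mathbf u$;*

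(ii) *$|\Psi(\mathbf u)-\Psi(J_{\mathbf a}\mathbf u)|\le\eta$ whenever $S\|\Pi\mathbf u\|\le1$.*

*If $\eta S\le c_0$ or $S=1/K$, then every minimizer $\mathbf c$ of $L_\Psi$ satisfies $\Delta(\mathbf a,\mathbf c)\le48K^2\eta/S$.*

The following theorem is our main result.

**Theorem 3.1.** *Let $p\ge2$, $D\ge p$ and $0<\varepsilon<1/2$. Put $\ell=\min(p,\log D)$ and*

$$b(\varepsilon)=\min\big\{1,\ \varepsilon\sqrt{D/\ell}+\varepsilon^2D\big\}.$$

(a) *Every three-step functional $U$ satisfies $B(U,\varepsilon)\ge c\,b(\varepsilon)$.*

(b) *For a suitable $S=S(\varepsilon,p,D,K)$, we have $B(U_S,\varepsilon)\le C\,b(\varepsilon)$.*

(c) *If $\mathcal P(p,D)$ is restricted to models with normal errors, then* (a) *and* (b) *hold with $\ell=\log D$.*

Part (a) uses only two models. Both have $g=0$, $\|\boldsymbol\beta\|\le1$ and normal covariates independent of $t$. Their slopes are at distance at least $c\,b(\varepsilon)$, so the lower bound also holds for the Euclidean error in $\boldsymbol\beta$.

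The contaminated distributions are regular, so they satisfy conditions H2–H4 of Bianco and Spano (2017). By Lemmas 3.1 and 3.2 of that paper, kernel $M$-smoothers satisfying its conditions H1, H5 and H6 give residuals whose empirical distribution converges weakly to $R(G_k)$, almost surely. If $V$ is weakly continuous at this common limit, the sample estimates therefore have the same limit under both models.

The next result shows that the dependence on $D$ is due to the three-step scheme and is not inherent in the model.

**Theorem 3.2.** *Let $p\ge2$, $D\ge p$ and $0<\varepsilon<1/2$. With the infimum taken over all functionals,*

$$c\,\varepsilon\le\inf_UB(U,\varepsilon)\le B(U^*,\varepsilon)\le C\varepsilon.$$

For small $\varepsilon$, the best three-step functional thus loses a factor of order $\sqrt{p/\log p}$ when $D=p$, and of order $\sqrt D$ when $p$ is fixed. The lower bound concerns separate smoothing of the given coordinates, followed by a fit to the residuals alone. It does not cover multivariate smoothers, or procedures that return to $t$ after a preliminary fit.

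## 4. Influence of a fixed contamination

An influence function describes the effect of a fixed contamination as $\varepsilon\to0$. By this criterion, a three-step functional can appear unaffected by dimension and collinearity.

**Proposition 4.1.** *For every $P\in\mathcal P(p,D)$ and every $Q$,*

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-1}\Delta\big(\mathbf a,\,U_{1/K}((1-\varepsilon)P+\varepsilon Q)\big)\le C.$$

On the other hand, Theorem 3.1 gives

$$\liminf_{\varepsilon\to0}\ \varepsilon^{-1}B(U_{1/K},\varepsilon)\ge c\sqrt{D/\ell}.$$

Hence, when $D$ is large, the limit in $\varepsilon$ and the supremum over contaminations cannot be interchanged. For fixed $Q$, symmetry cancels the first-order effect of the smoothing error. The least favourable contaminations, in contrast, displace the smoothers on a set of values of $t$ whose probability decreases with $\varepsilon$, by amounts that do not.

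## 5. Example: a common factor

Define the unit vectors $\mathbf a(\theta)\in\mathbb R^d$ by

$$a_j(\theta)=\sqrt{2/d}\,\cos(\theta+2\pi j/d),\qquad 0\le j\le p.$$

Since $d\ge3$, we have $\mathbf a(\theta)^{\mathrm T}\mathbf a(\theta')=\cos(\theta-\theta')$. These vectors span a plane, whose orthogonal projector $\mathbf M$ has all diagonal entries equal to $2/d$.

Let $\gamma\ge1$, $\sigma>0$ and $\cos\theta\ne0$. Denote by $P_\theta$ the model (2) with $\boldsymbol\nu=\mathbf 0$ and independent $t\sim N(0,1)$, $\mathbf e\sim N(\mathbf 0,\sigma^2\mathbf I)$ and

$$\mathbf w\sim N\big(\mathbf 0,\ \mathbf M-\mathbf a(\theta)\mathbf a(\theta)^{\mathrm T}+\gamma(\mathbf I-\mathbf M)\big).$$

Its regression hyperplane has normal $\mathbf a(\theta)$, and the signal has variance at least one in every direction of that hyperplane.

**Proposition 5.1.** *Let $p,m\ge2$ and $\theta_k=\theta_0+k\pi/m$ for $1\le k\le m$, with all $\cos\theta_k\ne0$. Suppose that*

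$$\frac{\varepsilon}{1-\varepsilon}\ge\frac{2\sqrt2}{\pi}\,\frac{m}{\sqrt{\gamma(p-1)}}.$$

*Then, for every $\sigma>0$, there are regular $\varepsilon$-contaminations $G_k$ of $P_{\theta_k}$ such that every three-step functional satisfies*

$$\max_k\Delta(\mathbf a(\theta_k),U(G_k))\ge\cos\{\pi/(2m)\}.$$

When $p=2$, the direction of variance $\gamma$ is $(1,1,1)^{\mathrm T}$. The response and the covariates then share a dominant common factor, as happens when they are related measurements of one quantity. This is also the situation in which spherical errors are most plausible.

Take $p=m=2$ and $\gamma=289$, so that the principal standard deviations of the signal are 17 and 1. The condition holds with $\varepsilon=0.1$. Two perpendicular regression planes then give the same residual distribution. Yet for small $\sigma$, in either model, 90% of the raw observations lie almost exactly on the true plane. The same indistinguishability occurs without collinearity, for $\gamma=1$ and $p=290$.

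Since the angular error is bounded, we measure breakdown by the level at which it reaches $45^\circ$,

$$\varepsilon^*(U)=\sup\{\varepsilon\in(0,1/2):B(U,\varepsilon)<1/\sqrt2\},\qquad \sup\emptyset=0.$$

**Corollary 5.1.** *Over $\mathcal P(p,D)$, every three-step functional satisfies $\varepsilon^*(U)\le2.6/\sqrt D$. Moreover, $\varepsilon^*(U_{1/K})\ge c/\sqrt D$ and $\varepsilon^*(U^*)\ge c$.*

By taking $m$ larger, $45^\circ$ can be replaced by any fixed angle between $45^\circ$ and $90^\circ$, with a change in the constants only.

## Appendix A

**Proof of Lemma 3.1.** We work in the coordinates $\mathbf r=\mathbf z-\boldsymbol\delta_k(t)$. Fix $k$ and $t$, write $\boldsymbol\delta=\boldsymbol\delta_k(t)$, and let $\phi_j$ be the density of $N(0,(\boldsymbol\Sigma_k)_{jj})$. Put

$$h_j(r)=\{\phi_j(r-\delta_j)-\phi_j(r+\delta_j)\}_+.$$

The function $\phi_j(r+\delta_j)+h_j(r)$ is the maximum of the two shifted densities, so it is even. Moreover,

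$$\alpha_j:=\int h_j=P\Big\{|N(0,1)|\le\frac{|\delta_j|}{\sqrt{(\boldsymbol\Sigma_k)_{jj}}}\Big\}\le\sqrt{2/\pi}\,\frac{|\delta_j|}{\sqrt{(\boldsymbol\Sigma_k)_{jj}}}.$$

Let $\alpha=\max_j\alpha_j$. Form the product of the probability densities $\{h_j+(\alpha-\alpha_j)\phi_j\}/\alpha$, multiply it by $\alpha$, and convolve with $H$. Call this measure $W_{k,t}$, with $W_{k,t}=0$ if $\alpha=0$. By construction, every coordinate marginal of $N(-\boldsymbol\delta_k(t),\boldsymbol\Sigma_k)\ast H+W_{k,t}$ is symmetric about zero.

Let $\lambda=N(0,1)$ and $W_k=\int W_{k,t}\,\lambda(dt)$. The mass of $W_k$ is at most $\rho_k$. Since $\boldsymbol\delta_k$ is odd, $W_k$ and $A_k$ are centrally symmetric. By (4), there is $\alpha_*\ge0$ such that

$$\bar R=A_1+\sum_{k\ge2}(A_k-A_1)_++\sum_kW_k+\alpha_*N(\mathbf 0,\mathbf I)$$

has mass $1/(1-\varepsilon)$. Each $Z_k=\bar R-A_k-W_k$ is a nonnegative, centrally symmetric measure.

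Define $G_k$ as the distribution of $(\mathbf r+\boldsymbol\delta_k(t),t)$ when $(\mathbf r,t)$ has distribution

$$(1-\varepsilon)\big[N(-\boldsymbol\delta_k(t),\boldsymbol\Sigma_k)\ast H+W_{k,t}+Z_k\big](d\mathbf r)\,\lambda(dt).$$

This is a probability measure, and its $\mathbf r$-marginal is $(1-\varepsilon)\bar R$ for every $k$. The first term contributes $(1-\varepsilon)P_k$ to $G_k$, so $G_k=(1-\varepsilon)P_k+\varepsilon Q_k$ for a distribution $Q_k$. Given $t$, each $z_j$ has a positive density that is symmetric about $\delta_{kj}(t)$. Hence $\boldsymbol\nu_{G_k}=\boldsymbol\delta_k$ and $R(G_k)=(1-\varepsilon)\bar R$.

Finally, the mass of the bracket is continuous in $t$, bounded, and at least one. Its marginal densities are uniformly bounded, because $Z_k\le\bar R$, and they are continuous in $t$ in $L^1$. Since translation is also continuous in $L^1$, $G_k$ is regular. ∎

**Proof of Lemma 3.2.** If $S=1/K$ and $\eta S>c_0$, then $48K^2\eta/S>48K/200>1$ and there is nothing to prove. Assume that $\eta S\le c_0$, and put $\alpha_0=1/(KS)\le1$.

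Conditions (i) and (ii) give $L_\Psi(\mathbf a)\le2\eta$, so $L_\Psi(\mathbf c)\le2\eta$. The hypotheses are unchanged when $\mathbf a$ is replaced by $-\mathbf a$. We may therefore write $\mathbf c=\mathbf a\cos\theta+\mathbf b\sin\theta$, with $\mathbf b\perp\mathbf a$ a unit vector and $0\le\theta\le\pi/2$. Assume that $\theta>0$.

The first term in (3) gives $\Psi(\mathbf c)\ge\Psi(\mathbf a)-2\eta S$. By (i), $F(S\Pi\mathbf c)\ge1-4\eta S$, and so

$$\min(S^2\sin^2\theta,1)\le4Kc_0=1/(50K^2).$$

It follows that $\theta\le(\pi/2)\sin\theta\le\alpha_0/4$.

Put $h(\alpha)=\Psi(\mathbf a\cos\alpha+\mathbf b\sin\alpha)$. For $0\le\alpha\le\alpha_0-\theta$, condition (ii) and the second term in (3) give

$$|h(\alpha)-h(-\alpha)|\le\eta,\qquad |h(-\alpha)-h(\alpha+2\theta)|\le2\eta.$$

Thus $h$ changes by at most $3\eta$ over a step of length $2\theta$. Let $n=\lfloor\alpha_0/(2\theta)\rfloor$, so that $2n\theta\in[\alpha_0/2,\alpha_0]$. Summing over $n$ steps, we get

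$$h(0)-h(2n\theta)\le3n\eta\le\frac{3\eta}{2KS\theta}.$$

On the other hand, $S\sin(2n\theta)\ge S\alpha_0/4=1/(4K)$. Hence (i) yields

$$h(0)-h(2n\theta)\ge\frac1{16K^3}-2\eta S\ge\frac1{32K^3}.$$

The two bounds imply that $\theta\le48K^2\eta/S$. ∎

For the lower bound, we need displacements with small first moments that imitate a normal error. Write $N_v=N(0,v)$, so that $N_0$ is the point mass at zero. Integrable functions are identified with signed measures, and a hat denotes the Fourier transform.

**Lemma A.1.** *Let $0<\tau\le1$ and $S\ge1$. There are symmetric distributions $\mu_1,\mu_2$ on $\mathbb R$, each with support $\{0\}$ or $\mathbb R$, such that $\Lambda=\mu_1-N_\tau\ast\mu_2$ satisfies*

$$\int|x|\,d\mu_k\le C\min(\tau S,\sqrt\tau),\qquad \widehat\Lambda=0\ \text{on }[-S,S],\qquad \|N_1\ast\Lambda\|\le C\tau e^{-S^2/8}.$$

**Proof.** Fix an even real Schwartz function $\omega$ with $\widehat\omega=1$ on $[-1,1]$. Let $\kappa(x)=(1+|x|)^{-3}$, which is a probability density with first absolute moment one. The inequalities

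$$(1+|y|)^{-3}\le\kappa(x-y)/\kappa(x)\le(1+|y|)^3$$

show that $c\kappa\le N_v\ast\kappa\le C\kappa$ for $0\le v\le1$. We also have $|\omega''|\le C\kappa$ and, by the heat equation,

$$N_u\ast\omega-\omega=\frac12\int_0^uN_v\ast\omega''\,dv.$$

Put $\omega_S(x)=S\omega(Sx)$ and $\kappa_S(x)=S\kappa(Sx)$. After rescaling, these facts give an absolute constant $C_1\ge1$ such that

$$|N_\tau\ast\omega_S-\omega_S|\le C_1\tau S^2\,N_\tau\ast\kappa_S\qquad\text{if }\tau S^2\le1. \tag{A.1}$$

Let $q=C_1\tau S^2$. If $q\ge1$, take $\mu_1=N_\tau$ and $\mu_2=N_0$. Then $\Lambda=0$, and the first moments are at most $\sqrt\tau\le\sqrt{C_1}\,\tau S$.

If $q<1$, take

$$\mu_1=(1-q)(N_0+N_\tau\ast\omega_S-\omega_S)+qN_\tau\ast\kappa_S,\qquad \mu_2=(1-q)N_0+q\kappa_S.$$

Both measures are symmetric and have mass one. By (A.1), the absolutely continuous part of $\mu_1$ has a density between $q^2N_\tau\ast\kappa_S$ and $2qN_\tau\ast\kappa_S$. So both are distributions with support $\mathbb R$. Their first absolute moments are at most $2q(\sqrt\tau+1/S)\le4C_1\tau S$, and in this case $\tau S\le\sqrt\tau$.

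A direct calculation gives

$$\Lambda=(1-q)(N_\tau-N_0)\ast(\omega_S-N_0),$$

so $\widehat\Lambda$ vanishes on $[-S,S]$. With $h=N_{1/2}\ast(\omega_S-N_0)$, we have

$$\|N_1\ast\Lambda\|\le\|N_{1/2+\tau}-N_{1/2}\|\,\|h\|_1\le C\tau\|h\|_1.$$

The function $\widehat h(s)=e^{-s^2/4}\{\widehat\omega(s/S)-1\}$ vanishes on $[-S,S]$, and $|\widehat h|+|\widehat h'|\le C(1+|s|)e^{-s^2/4}$. The Cauchy–Schwarz inequality and Plancherel's identity give

$$\|h\|_1\le C(\|\widehat h\|_2+\|\widehat h'\|_2)\le Ce^{-S^2/8}.\qquad ∎$$

**Proof of Theorem 3.1(a).** *Choice of $H$ and $S$.* If $\log D\le p$, let $H$ be the point mass at $\mathbf 0$ and $S=2\sqrt{\log D}$.

Otherwise, take a vector with $d$ independent coordinates, each with density proportional to $(\sin x/x)^4$. Each coordinate has variance $3/4$ and a characteristic function supported in $[-4,4]$. Let $H$ be the distribution of this vector after an independent, uniformly distributed orthogonal transformation, and put $S=4\sqrt d$. Then $\widehat H$ vanishes outside the ball of radius $S$.

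In both cases $H$ is spherical, its covariance is at most $(3/4)\mathbf I$, and $1\le S\le5\sqrt\ell$.

*The two models.* Let $\mathbf f_0=(1,0,\dots,0)^{\mathrm T}$ and $\mathbf f=(0,1,\dots,1)^{\mathrm T}/\sqrt p$. Let $\boldsymbol\Sigma_1$ act as

$$\begin{pmatrix}2&1\\1&2\end{pmatrix}$$

in the basis $(\mathbf f_0,\mathbf f)$, and as $1+(D-1)/(p-1)$ times the identity on the orthogonal complement. Then $(\boldsymbol\Sigma_1)_{00}=2$ and $(\boldsymbol\Sigma_1)_{jj}=1+D/p$ for $j\ge1$. For $0<\tau\le1$, put $\boldsymbol\Sigma_2=\boldsymbol\Sigma_1+\tau\mathbf f\mathbf f^{\mathrm T}$.

The smallest eigenvalues of the two matrices are

$$\sigma_1^2=1,\qquad \sigma_2^2=2+\tau/2-\sqrt{1+\tau^2/4}\in[1,3/2].$$

They are simple, and all other eigenvalues are at least two. Let $P_k$ be the model with $\boldsymbol\nu=\mathbf 0$ and independent

$$t\sim N(0,1),\qquad \mathbf w\sim N(\mathbf 0,\boldsymbol\Sigma_k-\sigma_k^2\mathbf I),\qquad \mathbf e\sim N(\mathbf 0,\sigma_k^2\mathbf I)\ast H.$$

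The slopes are $\boldsymbol\beta_1=(1,\dots,1)^{\mathrm T}/\sqrt p$ and $\boldsymbol\beta_2=(\sqrt{1+\tau^2/4}-\tau/2)\boldsymbol\beta_1$. Thus $\|\boldsymbol\beta_1-\boldsymbol\beta_2\|\ge3\tau/8$, and the angle $\theta$ between the normals satisfies $\tan2\theta=\tau/2$.

We check that both models belong to $\mathcal P(p,D)$. Condition **A1** follows from $E\|\mathbf e\|^2\le9d/4$ and Markov's inequality. Condition **A2** follows from

$$0<\varphi_t(\boldsymbol\xi)\le e^{-\|\boldsymbol\xi\|^2/4}\le1-\min(\|\boldsymbol\xi\|^2,1)/5$$

for $\boldsymbol\xi$ in the regression hyperplane. For **A3**, take $s_j^2=(\boldsymbol\Sigma_k)_{jj}\ge2$, so that $\sum_j s_j^2\le3+2D\le KD$. By Jensen's inequality, the density of $z_j$ on $[0,s_j]$ is at least

$$\frac1{s_j\sqrt{2\pi}}\exp\Big(-\frac{s_j^2+3/4}{2s_j^2}\Big)\ge\frac1{6s_j}.$$

*The displacements.* Take $\mu_1,\mu_2$ from Lemma A.1. Let $\zeta_k$ be the quantile function of $\mu_k$ composed with the standard normal distribution function, so that $\zeta_k(t)\sim\mu_k$. It is continuous and odd, since $\mu_k$ is symmetric with connected support. Put $\boldsymbol\delta_k(t)=\zeta_k(t)\mathbf f$. As $|f_j|/s_j\le D^{-1/2}$, we get

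$$\rho_1+\rho_2\le CD^{-1/2}\min(\tau S,\sqrt\tau).$$

If $\Lambda_{\mathbf f}$ is the image of $\Lambda$ under $x\mapsto x\mathbf f$, then

$$A_1-A_2=N(\mathbf 0,\boldsymbol\Sigma_1)\ast H\ast\Lambda_{\mathbf f}.$$

When $\log D\le p$, we use that $\boldsymbol\Sigma_1-\mathbf f\mathbf f^{\mathrm T}$ is positive semidefinite to obtain

$$\|A_1-A_2\|\le\|N_1\ast\Lambda\|\le C\tau D^{-1/2}.$$

When $\log D>p$, the product $\widehat H(\boldsymbol\xi)\widehat\Lambda(\mathbf f^{\mathrm T}\boldsymbol\xi)$ vanishes identically, so $A_1=A_2$.

Since $\tau\le\min(\tau S,\sqrt\tau)$, there is a constant $C_2$ such that (4) holds whenever $C_2\min(\tau S,\sqrt\tau)\le\varepsilon\sqrt D$. We may thus take

$$\tau=\min\Big\{1,\ \max\Big(\frac{\varepsilon\sqrt D}{C_2S},\ \frac{\varepsilon^2D}{C_2^2}\Big)\Big\}\ge c\,b(\varepsilon).$$

By Lemma 3.1, $U(G_1)=U(G_2)$. This vector makes an angle of at least $\theta/2$ with one of the two normal lines. Hence

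$$B(U,\varepsilon)\ge\sin(\theta/2)\ge\tfrac14\sin2\theta\ge\tau/10.\qquad ∎$$

The upper bound needs two more lemmas. Let $\chi(s)=E\cos(se_0)$ be the value of the characteristic function of $\mathbf e$ at any vector of norm $s$.

**Lemma A.2.** *Under* **A1**, *$\chi(1/K)\ge1/8$. There is also an absolute constant $d_0$ such that $\chi(s)\ge\frac12e^{-K^2s^2}$ whenever $d\ge d_0$ and $0\le Ks\le\sqrt d/4$.*

**Proof.** We have $\chi(s)=E\,\Omega(s\|\mathbf e\|)$, where $\Omega$ is the characteristic function of one coordinate of a uniform point on the unit sphere. Since $\Omega(x)\ge1-x^2/(2d)$ and $\Omega\ge-1$, we get $\chi(1/K)\ge3/8-1/4=1/8$.

Let $m=d/2-1$, let $\mathcal J_m$ be the Bessel function of the first kind, and let $j_1<j_2<\cdots$ be its positive zeros. We use the classical facts (Watson, 1944)

$$\Omega(x)=\Gamma(m+1)(2/x)^m\mathcal J_m(x)=\prod_i\Big(1-\frac{x^2}{j_i^2}\Big),\qquad \sum_ij_i^{-2}=\frac1{2d},\qquad j_1>m,\qquad |\mathcal J_m|\le1.$$

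As $1-y\ge e^{-2y}$ on $[0,1/2]$, the product gives $\Omega(x)\ge e^{-x^2/d}$ for $0\le x\le m/\sqrt2$. This range contains $[0,d/4]$ when $d\ge7$.

The product also shows that $\Omega\ge0$ on $[0,m]$. For $x\ge m$, Stirling's formula gives

$$|\Omega(x)|\le\Gamma(m+1)(2/m)^m=O\big(\sqrt d\,(2/e)^{d/2}\big).$$

Hence $\Omega\ge-e^{-d/16}$ everywhere when $d$ is large.

For $Ks\le\sqrt d/4$, it follows that $\Omega(s\|\mathbf e\|)\ge e^{-K^2s^2}$ on the event in **A1**, and $\Omega(s\|\mathbf e\|)\ge-e^{-K^2s^2}$ on its complement. Taking expectations concludes the proof. ∎

**Lemma A.3.** *Let $P\in\mathcal P(p,D)$ and $G=(1-\varepsilon)P+\varepsilon Q$ with $\varepsilon<1/2$. Use medians in Step 1, and put $\boldsymbol\delta=\boldsymbol\nu_G-\boldsymbol\nu$. There is a function $q\ge0$, not depending on $\varepsilon$, such that $E_Pq(t)\le1$ and, $P$-almost surely,*

$$\|\boldsymbol\delta(t)\|\le2K^{3/2}\sqrt D\,\varepsilon q(t)\qquad\text{on }\mathcal E=\{2K\varepsilon q(t)<1\}.$$

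**Proof.** Let $q$ be the density of the absolutely continuous part of the $t$-marginal of $Q$ with respect to that of $P$. For $P$-almost every $t$, the conditional distributions satisfy $G_t\ge(1-\varepsilon_t)P_t$, where

$$\varepsilon_t=\frac{\varepsilon q(t)}{1-\varepsilon+\varepsilon q(t)}\le2\varepsilon q(t).$$

On $\mathcal E$ we have $K\varepsilon_t<1$. For $K\varepsilon_t<r\le1$, condition **A3** gives

$$G_t\{z_j\le\nu_j(t)+rs_j\}\ge1/2+r/K-\varepsilon_t>1/2.$$

By the symmetry of $P_t$, also $G_t\{z_j\ge\nu_j(t)-rs_j\}>1/2$. Therefore $|\delta_j(t)|\le K\varepsilon_ts_j$, and the result follows by summing squares. ∎

**Proof of Theorem 3.1(b).** Use the notation of Lemma A.3, with expectations taken under $P$. Suppose that $S\ge1/K$ and $\chi(S)\ge1/(8\sqrt D)$. Put

$$\Psi=\frac{\Phi}{(1-\varepsilon)\chi(S)},\qquad F=E\varphi_t.$$

By the independence in **A1** and the symmetry in **A2**,

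$$\Big|\Psi(\mathbf u)-E\big[\cos\{S\mathbf u^{\mathrm T}\boldsymbol\delta(t)\}\,\varphi_t(S\Pi\mathbf u)\big]\Big|\le\frac{2\varepsilon}{\chi(S)}\le16\varepsilon\sqrt D. \tag{A.2}$$

By Lemma A.3 and Markov's inequality,

$$\bar\delta:=E(\|\boldsymbol\delta(t)\|1_{\mathcal E})\le2K^{3/2}\varepsilon\sqrt D,\qquad P(\mathcal E^c)\le2K\varepsilon.$$

Since the cosine is 1-Lipschitz, we obtain

$$|\Psi(\mathbf u)-F(S\Pi\mathbf u)|\le S\bar\delta+4K\varepsilon+16\varepsilon\sqrt D.$$

Moreover, $\mathbf u-J_{\mathbf a}\mathbf u=2\Pi\mathbf u$, $\Pi J_{\mathbf a}\mathbf u=-\Pi\mathbf u$, and $\varphi_t$ is even. So, when $S\|\Pi\mathbf u\|\le1$,

$$|\Psi(\mathbf u)-\Psi(J_{\mathbf a}\mathbf u)|\le2\bar\delta+4K\varepsilon+32\varepsilon\sqrt D.$$

Thus conditions (i) and (ii) of Lemma 3.2 hold with $\eta=C_3\varepsilon\sqrt D$.

It remains to choose $S$. Let $S_*=\min\{\sqrt\ell/(4K),\,c_0/\eta\}$.

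If $d\ge d_0$ and $S_*\ge1/K$, take $S=S_*$. Since $\ell\le p$ and $\ell\le\log D$, Lemma A.2 gives $\chi(S)\ge\frac12e^{-\ell/16}\ge1/(8\sqrt D)$. Lemma 3.2 then yields

$$\Delta(\mathbf a,U_S(G))\le48K^2\eta/S_*\le C(\eta/\sqrt\ell+\eta^2).$$

Otherwise, take $S=1/K$. For this value $\chi(S)\ge1/8$, so Lemma 3.2 gives, for all $p$, $D$ and $\varepsilon$,

$$B(U_{1/K},\varepsilon)\le48K^3\eta=48K^3C_3\,\varepsilon\sqrt D. \tag{A.3}$$

In the present case, either $\ell\le\max(16,d_0)$ or $\eta>Kc_0$. Each alternative implies that $\eta\le C(\eta/\sqrt\ell+\eta^2)$. Together with $\Delta\le1$, this proves (b). ∎

**Proof of Theorem 3.1(c).** For the lower bound, take $H$ to be the point mass at $\mathbf 0$ and $S=2\sqrt{\log D}$, for all $D$. That part of the proof of (a) did not use $\log D\le p$, and the errors in it are normal.

For the upper bound, normal errors satisfy

$$\chi(S)=\chi(1/K)^{K^2S^2}\ge8^{-K^2S^2}.$$

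This is at least $D^{-1/2}$ when $KS\le\sqrt{\log D}/4$. The proof of (b) therefore applies with $\ell=\log D$ and without the condition $d\ge d_0$. ∎

**Proof of Theorem 3.2.** The number $\Phi^*(\mathbf u)$ is the total variation norm of the complex measure

$$I\mapsto E_G\{\exp(i\mathbf u^{\mathrm T}\mathbf z/K)1_I(t)\}.$$

This measure is linear in $G$, and $\varepsilon Q$ contributes a term of norm at most $\varepsilon$. The contribution of $P$ involves $\boldsymbol\nu(t)$ only through a factor of modulus one. Hence

$$\big|\Phi^*(\mathbf u)-(1-\varepsilon)\chi(1/K)\,E|\varphi_t(\Pi\mathbf u/K)|\big|\le\varepsilon.$$

Divide by $(1-\varepsilon)\chi(1/K)\ge1/16$. Since $F=E|\varphi_t|$ is even, Lemma 3.2 applies with $S=1/K$ and $\eta=16K\varepsilon$. This proves the upper bound.

For the lower bound, take the two models in the proof of Theorem 3.1(a), with $H$ the point mass at $\mathbf 0$. They satisfy $\|P_1-P_2\|\le\|N_1-N_{1+\tau}\|\le C\tau$. If $\tau=c\varepsilon$ with $c$ small, the measure $(1-\varepsilon)\max(P_1,P_2)$ has mass at most one. Any probability measure dominating it is an $\varepsilon$-contamination of both models. As before, every functional has maximum bias at least $\tau/10$. ∎

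**Remark A.1.** Take nested partitions of $\mathbb R$ into $k_n=o(n)$ intervals that generate the Borel sets. For an i.i.d. sample from any $G$, define

$$\Phi_n^*(\mathbf u)=\frac1n\sum_I\Big|\sum_{l:\,t_l\in I}\exp(i\mathbf u^{\mathrm T}\mathbf z_l/K)\Big|.$$

Its mean absolute distance from the corresponding population sum is at most $\sum_I\{G(t\in I)/n\}^{1/2}\le\sqrt{k_n/n}$. The population sum tends to $\Phi^*(\mathbf u)$ by martingale convergence. Moreover,

$$|\Phi_n^*(\mathbf u)-\Phi_n^*(\mathbf u')|\le\frac1n\sum_l\min(2,\|\mathbf u-\mathbf u'\|\,\|\mathbf z_l\|),$$

so the convergence in probability is uniform in $\mathbf u$. The minimizers of $L_{\Phi_n^*}$ therefore approach the set of minimizers of $L_{\Phi^*}$ in probability. The upper bound of Theorem 3.2 holds for every element of that set.

**Proof of Proposition 4.1.** Take $S=1/K$ in (A.2), so that $\chi(S)\ge1/8$. Using $1-\cos x\le\min(2,x^2)$ and Lemma A.3, we get

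$$\sup_{\mathbf u}|\Psi(\mathbf u)-F(S\Pi\mathbf u)|\le16\varepsilon+E\min(2,\|\boldsymbol\delta(t)\|^2)\le16\varepsilon+CD\,E\min\{1,\varepsilon^2q(t)^2\}.$$

The function $\varepsilon^{-1}\min(1,\varepsilon^2q^2)$ is bounded by the integrable function $q$ and tends to zero pointwise. By dominated convergence, the right-hand side is at most $17\varepsilon$ for all small $\varepsilon$. Since $F$ is even, Lemma 3.2 applies with $\eta=17K\varepsilon$. ∎

**Proof of Proposition 5.1.** Apply Lemma 3.1 with $H$ the point mass at $\mathbf 0$ and $\boldsymbol\delta_k(t)=t\,\mathbf a(\theta_k)$. Then

$$A_k=N\big(\mathbf 0,\ \sigma^2\mathbf I+\mathbf M+\gamma(\mathbf I-\mathbf M)\big)$$

does not depend on $k$. Since $(\boldsymbol\Sigma_k)_{jj}\ge\gamma(p-1)/d$, $|a_j(\theta_k)|\le\sqrt{2/d}$ and $E|t|=\sqrt{2/\pi}$, we have

$$\rho_k\le\frac{2\sqrt2}{\pi\sqrt{\gamma(p-1)}}.$$

So (4) holds, and $U(G_k)$ is the same unit vector $\mathbf c$ for every $k$. Write $\mathbf M\mathbf c=r\,\mathbf a(\theta)$ with $0\le r\le1$. The angles $\theta_k$ are equally spaced modulo $\pi$. Hence, for some $k$,

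$$|\mathbf c^{\mathrm T}\mathbf a(\theta_k)|\le|\cos(\theta-\theta_k)|\le\sin\{\pi/(2m)\}.\qquad ∎$$

**Proof of Corollary 5.1.** Take $\gamma=D/p$ and $\sigma=1$. Conditions **A1**–**A3** for $P_\theta$ are checked as in the proof of Theorem 3.1(a). Here $s_j^2=\operatorname{Var}(z_j)$, and $\sum_js_j^2=d+1+\gamma(p-1)\le3D$. Thus $P_\theta\in\mathcal P(p,D)$.

Since $\gamma(p-1)\ge D/2$, Proposition 5.1 with $m=2$ applies whenever $\varepsilon\ge8/(\pi\sqrt D)$, and $8/\pi<2.6$. The other two assertions follow from (A.3) and Theorem 3.2. ∎
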